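# Alternating proximal gradient descent with unbounded iterates: the fitted values of a bilinear model need not converge

Claude

*Autonomous unpublished manuscript*

**Abstract**

Convergence theorems for alternating proximal methods usually assume bounded iterates. With a bilinear least-squares coupling $\frac12\|b(x,y)-w\|^2$ the factors may diverge, but one may hope that the fitted values $b(x^k,y^k)$ still converge, at least for typical data. We show that this is false for the Alternating Structure-Adapted Proximal gradient descent (ASAP) algorithm of Nikolova and Tan. We give an explicit bilinear map $b:\mathbb R^6\times\mathbb R^5\to\mathbb R^{10}$ and an open ball of data, all of which can be fitted exactly. For all data in this ball, all admissible fixed step-sizes and a nonempty open set of starting points, the limit points of the fitted values form a whole circle, although the gradient tends to zero. The regularizers may be zero, which gives proximal alternating least squares, or may have cubically decaying gradients. For specially chosen symmetric data and starting points, the same behaviour occurs in rank-11 matrix completion.

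**Keywords** Alternating least squares, Bilinear inverse problems, Diverging components, Kurdyka-Łojasiewicz property, Matrix completion, Proximal gradient descent

## 1 Introduction

Many inverse problems are written as

$$\text{minimize}_{x,y}\ J(x,y)=F(x)+G(y)+H(x,y),\qquad H(x,y)=\tfrac12\|b(x,y)-w\|^2. \tag{1}$$

Here $b:U\times V\to W$ is a bilinear map between Euclidean spaces, $w$ is the data, and $F,G$ are smooth regularizers. The factors $z=(x,y)$ are often only a parametrization. The quantity of interest is then the *fitted value* $b(x,y)$.

### 1.1 The alternating scheme

The ASAP algorithm of Nikolova and Tan [15] takes explicit steps on the regularizers and proximal steps on the coupling:

$$\begin{aligned}x^{k+1}&=\operatorname{prox}_{\tau H(\cdot,y^k)}\big(x^k-\tau\nabla F(x^k)\big),\\ y^{k+1}&=\operatorname{prox}_{\sigma H(x^{k+1},\cdot)}\big(y^k-\sigma\nabla G(y^k)\big).\end{aligned}\tag{2}$$

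Its distinctive feature is that $\tau$ and $\sigma$ are fixed and do not depend on $H$. For $F=G=0$, all positive step-sizes are allowed, and (2) is proximal, or regularized, alternating least squares [2, 14].

### 1.2 Review of related literature

Under the Kurdyka-Łojasiewicz (KŁ) property, every *bounded* sequence generated by (2) converges to a critical point [15, Theorem 3]. The same restriction appears for proximal alternating minimization [2] and for its linearized versions [4, 17].

Boundedness can fail. For matrix approximation with missing entries [8] and for low-rank tensor approximation [5], the infimum may not be attained, and minimizing sequences then have diverging components [12]. In the standard examples the factors diverge while the fit converges. Gradient flows also behave regularly at infinity: Do, Jentzen and Kuckuck [7] recently proved that gradient trajectories of definable potentials have finite spherical length.

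Non-convergent descent sequences were constructed by Powell [16], by Absil, Mahony and Andrews [1], and by Bolte and Pauwels [3]. These sequences are bounded, and either the method has no proximal term or the objective is not tame. We know of no earlier example in which the fitted values of (2) fail to converge for a bilinear least-squares problem.

Our construction draws on two known ideas. A vector can be turned at almost no cost by projections onto slowly turning subspaces, as in the infinite-dimensional examples of [10, 11]. Gradient flows restricted to a non-integrable distribution can escape Łojasiewicz's theorem [6]. Problem (1) has no such restriction, but we show that diverging factors can create one.

### 1.3 Motivation and main results

Nikolova and Tan observe that boundedness is a customary assumption [15, Remark 8]. The natural hope is that it concerns only the parametrization, so that the fitted values converge without it for almost all data. We disprove this within their model family [15, (10)].

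- For one explicit $b$, and for regularizers that are zero or have cubically decaying gradients, the fitted values run around a circle forever (Theorem 1). This holds for an open ball of data, all admissible fixed step-sizes and a nonempty open set of starting points. Averaging the fitted values does not restore convergence.
- In that example the limit of $H$ ranges over an interval as the starting point varies. For $F=G=0$ and any $b$, only finitely many limits are possible if the step-sizes are divided by $1+\|z^k\|^2$ (Proposition 4).
- The example embeds exactly in unregularized matrix completion of rank 11, with symmetric data and starting points (Theorem 2).

The open set in Theorem 1 lies far from the origin. It has positive probability under a Gaussian initialization, but we give no useful lower bound on that probability.

### 1.4 Outline

Section 2 gives the model and the example, and section 3 collects preliminary facts. Section 4 writes out the algorithm on the example. Section 5 proves the main theorem. Section 6 examines the step-sizes, and section 7 treats matrix completion.

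## 2 The problem and the example

**Notations** We identify $E=\mathbb R\times\mathbb C$ with $\mathbb R^3$, with its inner product and cross product. We write $a=(a_0,a_*)$ for $a\in E$, and $\iota\zeta=(0,\zeta)$ for $\zeta\in\mathbb C$. On $\mathbb C$ we use $\langle\zeta,\zeta'\rangle=\operatorname{Re}(\bar\zeta\zeta')$. We set $\gamma=1/\sqrt2$. The relation $p_k\asymp q_k$ means that $p_k/q_k$ stays between two positive constants for large $k$.

### 2.1 The optimization model

**Assumption (D)**

(a) $\nabla F$ and $\nabla G$ are Lipschitz continuous with constants $L_{\nabla F}$ and $L_{\nabla G}$. The step-sizes are positive, with $\tau L_{\nabla F}<2$ and $\sigma L_{\nabla G}<2$.

(b) For some $C$, one has $\|\nabla F(x)\|\le C(1+\|x\|)^{-3}$ and $\|\nabla G(y)\|\le C(1+\|y\|)^{-3}$.

The main case is $F=G=0$. Part (b) also covers multiples of $\psi(\|\cdot\|)$ for $\psi(t)=t^2/(\alpha+t^2)$ and $\psi(t)=1-e^{-t^2/\alpha}$, which are potentials (vi) and (vii) of [15, Example 1]. With these choices $J$ is real-analytic, and all hypotheses of [15, Theorem 3] hold except boundedness.

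### 2.2 A bilinear system of ten equations

Let $x=(a,\xi,s)\in E\times\mathbb C\times\mathbb R$ and $y=(n,\eta,t)\in E\times\mathbb R\times\mathbb R$. Define

$$b(x,y)=\big(\langle a,n\rangle,\ \ \eta a,\ \ \xi n_*-\eta a_*,\ \ s\eta,\ \ t\xi,\ \ st\big)\tag{3}$$

with values in $W=\mathbb R\times E\times\mathbb C\times\mathbb R\times\mathbb C\times\mathbb R$. The data $w=(w_1,\dots,w_6)$ will be close to

$$w^\circ=\big(0,\ (1,0),\ 0,\ -1,\ -1-i,\ 1\big).$$

We write $v=w_2$, and $r_j=b_j-w_j$ for the six residuals.

*Remark 1.* If $v_0w_4w_5w_6\ne0$, the equation $b(x,y)=w$ has a solution, unique up to the scaling $(\alpha x,y/\alpha)$. Indeed, any $s\neq0$ determines successively $\eta=w_4/s$, $t=w_6/s$, $a=v/\eta$, $\xi=w_5/t$, $n_*=(w_3+v_*)/\xi$, and finally $n_0$. In particular the range of $b$ is dense in $W$.

*Remark 2.* The following picture guides the proof but is not used in it. Suppose that $\|a\|\approx\|n\|\approx R$ is large, and regard $a$ as a point and $n$ as a line in the projective plane.

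The first component of $b$ keeps the point on the line. An $x$-step can slide the point along the line, and a $y$-step can turn the line about the point. Motion across the line has speed only $O(R^{-4})$. The second component attracts the point to $v$, so it slides until the line is tangent to a circle centred at $v$.

The other components make $R$ grow like $k^{1/3}$ and turn the line at speed $R^{-3}\asymp1/k$. The point follows the tangency around the circle. Since $\sum R^{-3}=\infty$ and $\sum R^{-4}<\infty$, it turns forever while the circle barely shrinks.

## 3 Preliminary facts

**Lemma 1.** *Let Assumption (D) hold and let $H(z^0)\le2$. Then $H(x^k,y^k)$, $H(x^{k+1},y^k)$ and $\|z^{k+1}-z^k\|$ are bounded by a constant depending only on $F,G,\tau,\sigma$.*

*Proof.* By [15, Proposition 3(a)], each half-step of (2) decreases $J$ by at least $\kappa$ times its squared length, where $\kappa=\min\{1/\tau-L_{\nabla F}/2,\ 1/\sigma-L_{\nabla G}/2\}>0$. By (D)(b), $F$ and $G$ are bounded. The claim follows since $H\ge0$. □

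**Lemma 2.** *Let $q\in(0,1)$ and $j\in\{1,2\}$. Let $R_k>0$ and $u_k\ge0$ satisfy $u_0\le R_0^{-j}$ and, for $k\le K$,*

$$u_{k+1}\le qu_k+CR_k^{-j},\qquad (R_{k+1}/R_k)^j\le\frac{1+q}{2q}.$$

*Then $u_k\le C'R_k^{-j}$ for $k\le K+1$, where $C'$ depends only on $q$ and $C$.*

*Proof.* The numbers $U_k=R_k^ju_k$ satisfy $U_0\le1$ and $U_{k+1}\le\frac{1+q}2U_k+C\frac{1+q}{2q}$. □

*Remark 3.* Let $\alpha=(\tau/\sigma)^{1/4}$. The change of variables $(x,y)\mapsto(x/\alpha,\alpha y)$ preserves $b$ and Assumption (D), and turns both step-sizes into $\sqrt{\tau\sigma}$. In the proofs of sections 4 and 5 we therefore take $\sigma=\tau$.

## 4 The ASAP algorithm on the example

### 4.1 A region of starting points

For $a\ne0$ and $n_*\ne0$, define

$$R=\|a\|,\qquad e=a/\|a\|,\qquad \nu=n/\|n\|,\qquad\omega=n_*/|n_*|,$$

$$c=\langle v,e\rangle,\qquad d=\langle v,\nu\rangle,\qquad\delta=\langle v,e\times\nu\rangle,$$

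$$\lambda=r_3-tw_5/\bar n_*,\qquad \mu=\langle a,r_2-\iota r_3\rangle+sr_4=\partial_\eta H.$$

We use a small absolute constant $\varepsilon$ and a large constant $\rho$, and we assume $\|w-w^\circ\|<\varepsilon/8$. Let $\mathcal B$ be the set of points $z$ with

$$R\ge\rho,\quad \Big|\frac{\|n\|}R-1\Big|\le\varepsilon,\quad|c-\gamma|\le\varepsilon,\quad|d+\gamma|\le\varepsilon,\quad s,t\in[\tfrac12,2].$$

Let $\mathcal I_w$ be the set of points $z$ with

$$R>\rho,\quad\Big|\frac{\|n\|}R-1\Big|<\frac\varepsilon8,\quad|c-\gamma|<\frac\varepsilon8,\quad|d+\gamma|<\varepsilon,\quad|s-1|<\frac1{10},$$

$$H<2,\qquad|r_1|,|\lambda|<R^{-2},\qquad|r_6|,|\mu|,|\delta|<R^{-1}.$$

These strict inequalities define an open set of pairs $(w,z)$, and $\mathcal I_w\subset\mathcal B$.

**Conventions** Constants in $O(\cdot)$ depend only on $F,G,\tau$. The symbol $\mathrm o_\varepsilon$ denotes a scalar or vector of size at most $C\sqrt\varepsilon+O(R^{-1})$, with $C$ absolute. We fix $\varepsilon$ first, and then $\rho$ in terms of $\varepsilon,F,G,\tau$. In particular, the finitely many terms $\mathrm o_\varepsilon$ below are smaller than $1/100$.

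A first-order expansion at $(\|v\|,c)=(1,\gamma)$ shows that

$$|c-\gamma|\le\varepsilon/4\quad\Longrightarrow\quad\big|\sqrt{\|v\|^2-c^2}-\gamma\big|\le\varepsilon/2.\tag{4}$$

**Lemma 3.** *If $z\in\mathcal B$ and $r_1=O(1)$, then*

$$\langle e,\nu\rangle=O(R^{-2}),\qquad e=\gamma(1,\omega)+\mathrm o_\varepsilon,\qquad\nu=\gamma(-1,\omega)+\mathrm o_\varepsilon.\tag{5}$$

*Proof.* The first claim follows from $\langle a,n\rangle=r_1+w_1$. The numbers $e_0$ and $-\nu_0$ are within $2\varepsilon$ of $\gamma$. Hence $|e_*|^2$, $|\nu_*|^2$ and $\langle e_*,\nu_*\rangle=\langle e,\nu\rangle-e_0\nu_0$ are all within $C\varepsilon+O(R^{-2})$ of $\frac12$. It follows that $e_*-\nu_*=\mathrm o_\varepsilon$, which gives the other two claims. □

**Lemma 4.** *For each $w$, the set $\mathcal I_w$ contains a continuous curve along which $c$ takes all values in $[\gamma-\varepsilon/16,\gamma+\varepsilon/16]$.*

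*Proof.* Fix a unit vector $f\perp v$. Given $c$, define $\varphi\in(0,\pi/2)$ by $\cos\varphi=c/\|v\|$, and put

$$e=\cos\varphi\,\frac v{\|v\|}+\sin\varphi\,f,\qquad e^\perp=-\sin\varphi\,\frac v{\|v\|}+\cos\varphi\,f.$$

Take $a=Re$, $n=Re^\perp+w_1e/R$, $s=1$ and $t=w_6$. Then $r_1=r_6=\delta=0$. Define $\eta$ and $\xi$ by

$$(R^2+1)\eta=cR+\langle a_*,tw_5/\bar n_*\rangle+w_4,\qquad \xi n_*=\eta a_*+w_3+tw_5/\bar n_*,$$

so that $\lambda=\mu=0$. As $R\to\infty$, uniformly in $c$, we have $\|n\|/R\to1$, $d\to-\sqrt{\|v\|^2-c^2}$ and

$$H\to\tfrac12\big(\|v\|^2-c^2+w_4^2+|w_5|^2\big).$$

The last limit is within $C\varepsilon$ of $7/4$. By (4), any sufficiently large fixed $R$ gives the required curve. □

### 4.2 The update equations

Consider one iteration from a point $z=(x,y)\in\mathcal B$. A prime denotes a value at $(x^+,y)$, and a plus denotes a value at $z^+=(x^+,y^+)$. We write $\Delta a=a^+-a$, and similarly for the other variables. Put

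$$g=r_2'-\iota r_3',\qquad h=\iota(\overline{\xi^+}\,r_3^+).$$

By (D)(b), the gradients of the regularizers at $z$ are $O(R^{-3})$. Fermat's rule for (2) therefore gives, *up to errors $O(R^{-3})$*,

$$\Delta a=-\tau(r_1'n+\eta g),\qquad\Delta\xi=-\tau(\bar n_*r_3'+tr_5'),\qquad\Delta s=-\tau(\eta r_4'+tr_6'),\tag{6}$$

$$\Delta n=-\tau(r_1^+a^++h),\qquad\Delta\eta=-\tau\mu^+,\qquad\Delta t=-\tau(\langle\xi^+,r_5^+\rangle+s^+r_6^+).\tag{7}$$

## 5 Asymptotic analysis of ASAP

In Propositions 1 and 2 we suppose that $z^0\in\mathcal I_w$ and $z^0,\dots,z^K\in\mathcal B$. Their estimates concern the iteration from $z=z^k$, for any $k\le K$. The constants do not depend on $k$ or $K$.

### 5.1 The fast variables

**Proposition 1.** *The following estimates hold:*

(a) *$\eta,\eta^+,\xi,\xi^+$ and $z^+-z$ are $O(R^{-1})$;*

(b) *$r_1,r_1',r_1^+=O(R^{-2})$ and $r_6,r_6',r_6^+=O(R^{-1})$;*

(c) *each of $r_3,r_3',r_3^+$ equals $tw_5/\bar n_*+O(R^{-2})$;*

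(d) *$\mu,\mu'=O(R^{-1})$ and $\eta=c/R+O(R^{-2})$.*

*Proof.* By Lemma 1, all residuals and $z^+-z$ are $O(1)$. By (5), $|n_*|\ge R/2$. The formulas for $b_2$ and $b_3$ then show that $\eta,\eta^+,\xi,\xi^+=O(R^{-1})$.

Insert (6) and (7) into the identities $r_1'=r_1+\langle\Delta a,n\rangle$ and $r_1^+=r_1'+\langle a^+,\Delta n\rangle$. Since $\eta g$ and $h$ are $O(R^{-1})$, we obtain

$$(1+\tau\|n\|^2)r_1'=O(1),\qquad(1+\tau\|a^+\|^2)r_1^+=O(1).$$

Thus $r_1',r_1^+=O(R^{-2})$. The bound on $r_1$ comes from the preceding iteration, or from the definition of $\mathcal I_w$ if $k=0$. By (6) and (7), $\Delta a,\Delta n=O(R^{-1})$. In particular $R^+/R=1+O(R^{-2})$, so Lemma 2 is available.

In the same way, $r_6'=r_6+t\Delta s$ and $r_6^+=r_6'+s^+\Delta t$ give

$$(1+\tau t^2)r_6'=r_6+O(R^{-1}),\qquad(1+\tau(s^+)^2)r_6^+=r_6'+O(R^{-1}).$$

Hence $|r_6^+|\le(1+\tau/4)^{-1}|r_6|+O(R^{-1})$. Lemma 2 gives the bounds on $r_6,r_6',r_6^+$, and then $\Delta s,\Delta t=O(R^{-1})$. This proves (a) and (b).

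Since $r_5'=-w_5+O(R^{-1})$, the equation for $\Delta\xi$ yields

$$r_3'=tw_5/\bar n_*+O(R^{-2}).\tag{8}$$

The equation for $\Delta\eta$ yields $\mu^+=O(R^{-1})$. Hence $\mu=O(R^{-1})$ as well, by the preceding iteration or the initial condition. We have $r_2'-r_2=\eta\Delta a=O(R^{-2})$ and, by (8), $r_3'-r_3=-\lambda+O(R^{-2})$. The definition of $\mu$ gives

$$\mu'=\langle a_*,\lambda\rangle+O(R^{-1}).\tag{9}$$

During the $y$-step, $r_2$ changes by $\Delta\eta\,a^+$ and $r_3$ changes by $\xi^+\Delta n_*-\Delta\eta\,a_*^+$. Therefore

$$\mu^+-\mu'=\big(\|a^+\|^2+|a_*^+|^2\big)\Delta\eta+O(R^{-1}).$$

Also $t^+/\overline{n_*^+}=t/\bar n_*+O(R^{-2})$. Combining these facts with (8) and (9),

$$\lambda^+=-\Delta\eta\,a_*^++O(R^{-2})=\frac{\langle a_*,\lambda\rangle}{\|a^+\|^2+|a_*^+|^2}\,a_*^++O(R^{-2}).$$

Since $|a_*|\le\frac43\|a^+\|$, this implies $|\lambda^+|\le\frac23|\lambda|+O(R^{-2})$. By Lemma 2, $\lambda,\lambda^+=O(R^{-2})$. This proves (c), and (9) gives $\mu'=O(R^{-1})$.

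Finally, $\mu=\eta R^2-cR-\langle a_*,r_3\rangle+sr_4$, and the last two terms are $O(1)$. This completes (d). □

### 5.2 The slow variables

Define

$$P=-w_4s\eta,\qquad Q=-t\langle\xi^+,w_5\rangle,\qquad\Gamma(s,t)=\frac{s^2-t^2}{2\tau}-w_6^2\log t.$$

**Proposition 2.** *The following estimates hold:*

(a) *$P=(\gamma+\mathrm o_\varepsilon)s/R$ and $Q=(\gamma+\mathrm o_\varepsilon)t/R$;*

(b) *up to errors $O(R^{-2})$,*

$$\|a^+\|^2-\|a\|^2=2\tau P,\qquad\|n^+\|^2-\|n\|^2=2\tau Q,\qquad\Gamma^+-\Gamma=Q-P;$$

(c) *$\nu^+-\nu=O(R^{-3})$ and*

$$\frac{n_*^+}{n_*}=1+\frac{\tau t}{R^3}\big(\gamma+\sqrt2\,i+\mathrm o_\varepsilon\big);$$

(d) *$\delta,\delta^+=O(R^{-1})$, $e^+-e=O(R^{-3})$ and $c^+-c=O(R^{-4})$.*

*Proof.* (a) The estimate for $P$ follows from Proposition 1(d). That statement and (5) also give $\eta a_*^+=\omega/2+\mathrm o_\varepsilon$ and $n_*=(\gamma+\mathrm o_\varepsilon)R\omega$. Hence

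$$\xi^+=\frac{\eta a_*^++w_3+r_3'}{n_*}=\frac{\gamma+\mathrm o_\varepsilon}R.\tag{10}$$

As $w_5=-1-i+\mathrm o_\varepsilon$, the estimate for $Q$ follows.

(b) We have $\langle a^+,n\rangle=O(1)$ and $\langle a^+,g\rangle=\mu'-s^+r_4'=sw_4+O(R^{-1})$. By (6),

$$\langle a^+,\Delta a\rangle=\tau P+O(R^{-2}).$$

By Proposition 1(c), $\langle n^+,h\rangle=\operatorname{Re}\big(\overline{\xi^+}\,\overline{n_*^+}\,r_3^+\big)=-Q+O(R^{-2})$. By (7),

$$\langle n^+,\Delta n\rangle=\tau Q+O(R^{-2}).$$

Since $\|\Delta a\|^2$ and $\|\Delta n\|^2$ are $O(R^{-2})$, the first two identities follow.

The equations for $\Delta s$ and $\Delta t$ give

$$\frac{s\Delta s}\tau=-P-st\,r_6'+O(R^{-2}),\qquad\frac{t\Delta t}\tau=-Q-st\,r_6^++O(R^{-2}).$$

Because $st=w_6+O(R^{-1})$, we have

$$st(r_6^+-r_6')=st\,s^+\Delta t=w_6^2\,\frac{\Delta t}t+O(R^{-2}).$$

Subtracting the two equations and using Taylor's formula proves the third identity.

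(c) By (10) and Proposition 1(c),

$$h=-\frac t{R^2}\,\iota\big((1+i+\mathrm o_\varepsilon)\omega\big).$$

The component of $\Delta n$ along $a^+$ is $(r_1^+-r_1')/\|a^+\|=O(R^{-3})$. So (7) gives $\Delta n=-\tau\Pi h+O(R^{-3})$, where $\Pi$ is the orthogonal projection onto $(a^+)^\perp$. By (5), the direction of $a^+$ is $\gamma(1,\omega)+\mathrm o_\varepsilon$. Consequently

$$\Delta n=\frac{\tau t}{R^2}\Big[\big(-\tfrac12,(\tfrac12+i)\omega\big)+\mathrm o_\varepsilon\Big].$$

Both claims follow, using $n_*=(\gamma+\mathrm o_\varepsilon)R\omega$.

(d) Let $u=e\times\nu$. The Gram matrix of $(e,\nu,u)$ is $I+O(R^{-2})$. The component of $\Delta a$ across the line is

$$\langle\Delta a,\nu\rangle=(r_1'-r_1)/\|n\|=O(R^{-3}).$$

Since $g=\eta a^+-v-\iota r_3'$ and $u\perp a$, we have $\langle g,u\rangle=-\delta+O(R^{-1})$. As $u\perp n$, (6) gives

$$\langle\Delta a,u\rangle=\tau c\delta/R+O(R^{-2}).$$

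Now $e^+-e=R^{-1}(\Delta a-\langle\Delta a,e\rangle e)+O(\|\Delta a\|^2R^{-2})$, and $\Delta a=O(R^{-1})$. Therefore

$$e^+-e=\beta u+O(R^{-4}),\qquad\beta=\tau c\delta R^{-2}+O(R^{-3}).\tag{11}$$

Using (c) and $u\times\nu=-e+O(R^{-2})$, we obtain

$$\delta^+=\big(1-\tau c^2R^{-2}\big)\delta+O(R^{-3}).$$

By (a) and (b), $R^+/R=1+O(R^{-3})$. Since $c^2\ge\frac13$, the quantity $D=R|\delta|$ satisfies

$$D^+\le\Big(1-\frac\tau{4R^2}\Big)D+\frac{C}{R^2},$$

where $C$ depends only on $F,G,\tau$. Initially $D<1$, so induction gives $D,D^+\le\max\{1,4C/\tau\}$.

It follows that $\beta=O(R^{-3})$. Then (11) gives $e^+-e=O(R^{-3})$ and $c^+-c=\beta\delta+O(R^{-4})=O(R^{-4})$. □

### 5.3 Invariance of the region

Subscripts $k$ now denote values at $z^k$.

**Proposition 3.** *If $z^0\in\mathcal I_w$, then $z^k\in\mathcal B$ for all $k$, and*

$$\tau\le R_{k+1}^3-R_k^3\le5\tau.\tag{12}$$

*Proof.* Suppose that $z^0,\dots,z^K\in\mathcal B$. We check the defining conditions of $\mathcal B$ at $z^{K+1}$.

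*The radius.* Proposition 2(a)–(b) gives $R_{k+1}^3-R_k^3=3\tau(\gamma+\mathrm o_\varepsilon)s_k$. So (12) holds for $k\le K$. In particular $R_{K+1}\ge\rho$ and

$$\sum_{k\le K}R_k^{-4}=O(\rho^{-1}),\qquad\sum_{k\le K}R_k^{-2}=O(R_{K+1}).\tag{13}$$

*The angles.* By Proposition 2(d) and (13), $c_{K+1}=c_0+O(\rho^{-1})$. Thus $|c_{K+1}-\gamma|\le\varepsilon/4$. At $z^{K+1}$ the frame $(e,\nu,e\times\nu)$ is orthonormal up to $O(R^{-2})$, so

$$c^2+d^2+\delta^2=\|v\|^2+O(R^{-2}).$$

There $\delta=O(R^{-1})$, and $d<0$ by Proposition 2(c). Now (4) gives $|d_{K+1}+\gamma|\le\varepsilon$.

*The scalars $s,t$.* Put $\phi(s)=\Gamma(s,w_6/s)$. Then $\phi'\ge w_6^2/s\geq\frac14$ on $[\frac13,3]$. By Proposition 1(a)–(b), for $k\le K+1$,

$$t_k=w_6/s_k+O(R_k^{-1}),\qquad\Gamma_k=\phi(s_k)+O(R_k^{-1}).$$

Let $k\le K$. If $s_k\ge\frac65$, then $t_k\le0.85$, and Proposition 2(a)–(b) gives $\Gamma_{k+1}<\Gamma_k$. If $s_k<\frac65$, then $\Gamma_{k+1}\le\phi(\frac65)+O(\rho^{-1})$. By induction the latter bound holds at all indices up to $K+1$. Hence $s_{K+1}\le\frac54$.

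Symmetrically,$$s_k\le\tfrac56\ \Longrightarrow\ t_k\ge1.18\ \Longrightarrow\ \Gamma_{k+1}>\Gamma_k,$$

which yields $s_{K+1}\ge\frac45$. It follows that $t_{K+1}\in[\frac12,2]$.

*The ratio of norms.* By Proposition 2(b), the increments of

$$\frac{\|a\|^2-\|n\|^2}{2\tau}+\Gamma$$

are $O(R^{-2})$. Since $\Gamma$ is bounded, (13) and the initial condition give

$$\big|\|a^{K+1}\|^2-\|n^{K+1}\|^2\big|\le\tfrac\varepsilon3R_0^2+O(R_{K+1})\le\tfrac\varepsilon2R_{K+1}^2.$$

This is the last condition, so $z^{K+1}\in\mathcal B$. □

### 5.4 Non-convergence of the fitted values

**Theorem 1.** *Let $b$ be given by (3). There is an open ball $\mathcal W$ centred at $w^\circ$ and contained in the range of $b$ with the following property.*

*For all $F,G,\tau,\sigma$ satisfying Assumption (D), there is an open set $\mathcal I\subset\mathcal W\times U\times V$ whose section over every $w\in\mathcal W$ is nonempty. For $(w,z^0)\in\mathcal I$, the sequence generated by ASAP satisfies:*

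(a) *$\|x^k\|\asymp\|y^k\|\asymp k^{1/3}$, while $\|z^{k+1}-z^k\|$ and $\|\nabla J(z^k)\|$ are $O(k^{-1/3})$;*

(b) *the limit points of $b(x^k,y^k)$ form a circle of radius greater than $2/5$, and the number of turns made by iteration $k$ is of order $\log k$;*

(c) *the Cesàro means of $b(x^k,y^k)$ do not converge;*

(d) *$H(z^k)$ tends to a limit $H^*>3/2$, although $\min H=0$. For each fixed $w$, the values of $H^*$ cover a nontrivial interval as $z^0$ varies.*

*Proof.* Let $\mathcal W$ have radius $\varepsilon/8$, and let $\mathcal I$ have sections $\mathcal I_w$. These are nonempty by Lemma 4, and $\mathcal W$ lies in the range of $b$ by Remark 1. By Proposition 3, the estimates of Propositions 1 and 2 hold for all $k$.

(a) The growth follows from (12), and the bound on the steps from Proposition 1(a). The components of $\nabla_xH$ are

$$r_1n+\eta(r_2-\iota r_3),\qquad\bar n_*\lambda+t^2\xi,\qquad\eta r_4+tr_6.$$

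Those of $\nabla_yH$ are

$$r_1a+\iota(\bar\xi r_3),\qquad\mu,\qquad\langle\xi,r_5\rangle+sr_6.$$

All are $O(R^{-1})$ by Proposition 1. So are $\nabla F$ and $\nabla G$.

(b) By Proposition 2(d) and (12), $c_k$ converges to some $c_\infty$, and

$$c_k-c_\infty=O\big((\rho^3+\tau k)^{-1/3}\big).\tag{14}$$

Proposition 1 gives

$$b(x^k,y^k)=(w_1,\ c_\infty e^k,\ w_3,\ 0,\ 0,\ w_6)+O(R_k^{-1}).\tag{15}$$

Every limit point of $e^k$ lies on the circle

$$\mathcal S=\{e\in E:\ \|e\|=1,\ \langle v,e\rangle=c_\infty\}.$$

By Proposition 2(c), the increments of $\arg n_*^k$ are positive and of order $R_k^{-3}\asymp1/k$. By (5), $\arg e_*^k$ stays within $1/10$ of $\arg n_*^k$. Its increments tend to zero by Proposition 2(d). A lift of $\arg e_*^k$ to $\mathbb R$ therefore grows like $\log k$ with vanishing increments, so every angle is a limit point.

The map $e\mapsto e_*$ is an affine bijection from the plane $\langle v,\cdot\rangle=c_\infty$ onto $\mathbb C$. It sends $\mathcal S$ to an ellipse surrounding $0$, because the point $(c_\infty/v_0,0)$ of that plane has norm less than one. Hence each angle corresponds to exactly one point of $\mathcal S$, and all points of $\mathcal S$ are limit points of $e^k$.

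By (15), the limit set of the fitted values is a circle of radius $c_\infty(1-c_\infty^2/\|v\|^2)^{1/2}$. This number is within $C\varepsilon$ of $\frac12$.

(c) We have $e^{k+1}-e^k=O(1/k)$. Hardy's Tauberian theorem [9, Chapter VI] states that a sequence with increments $O(1/k)$ converges whenever its Cesàro means do. Since $e^k$ does not converge, the claim follows from (15).

(d) By (15),

$$H^*=\tfrac12\big(\|v\|^2-c_\infty^2+w_4^2+|w_5|^2\big),$$

which is within $C\varepsilon$ of $7/4$. Let $z^0$ run along the curve of Lemma 4. Each $c_k$ depends continuously on $z^0$, so $c_\infty$ does too, by (14). Since $c_\infty=c_0+O(\rho^{-1})$, it is not constant on that curve. Hence $H^*$ covers an interval. □

*Remark 4.* The failure is not caused by unbalanced factors. Both the product $\|x^k\|\|y^k\|$ and the fitted values are invariant under the scaling $(\alpha x,y/\alpha)$. Moreover $z^k/\|z^k\|$ has no limit, in contrast with the gradient trajectories studied in [7].

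## 6 The role of the fixed step-sizes

Theorem 1(d) depends on the step-sizes being independent of the coupling. To see this we use a theorem of Kurdyka, Orro and Simon [13]. For a real polynomial $f$, only finitely many numbers are limits of $f(z_j)$ along sequences with $(1+\|z_j\|)\|\nabla f(z_j)\|\to0$.

**Proposition 4.** *Let $F=G=0$, let $b$ be any bilinear map, and let $w$ be any data. Put $m_k=1+\|z^k\|^2$. There is a finite set, depending only on $b$ and $w$, which contains $\lim_kH(z^k)$ in each of the following cases:*

(a) *the step-sizes are fixed and $\sum_km_k^{-2}=\infty$;*

(b) *the iteration from $z^k$ uses the step-sizes $\tau/m_k$ and $\sigma/m_k$.*

*Proof.* Here $C$ may depend on the sequence. Let $\tau_k,\sigma_k$ be the step-sizes used from $z^k$. Put $A=b(\cdot,y^k)$ and $p=x^{k+1}-x^k$. Expanding the quadratic function $H(\cdot,y^k)$ at $x^{k+1}$ gives

$$H(z^k)-H(x^{k+1},y^k)=\frac{\|p\|^2}{\tau_k}+\frac12\|Ap\|^2,\qquad\nabla_xH(z^k)=-\frac p{\tau_k}-A^*Ap.$$

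The analogous decrease holds for the $y$-step, and $\nabla_yH(z^k)=-(y^k-y^{k-1})/\sigma_{k-1}$.

The numbers $D_k=H(z^k)-H(z^{k+1})$ are summable. The steps are bounded, so $m_{k+1}\asymp m_k$. Since $\|A\|^2\le Cm_k$, in both cases

$$\|\nabla H(z^k)\|^2\le Cm_k(D_{k-1}+D_k).$$

If $\sum m_k^{-2}=\infty$, this forces $\liminf m_k\|\nabla H(z^k)\|^2=0$, and [13] applies.

In case (b) we have $m_k\|z^{k+1}-z^k\|^2\le CD_k$, so $|m_{k+1}-m_k|\le C\sqrt{D_k}$. By the Cauchy-Schwarz inequality $m_k\le C\sqrt{k+1}$, and the series $\sum m_k^{-2}$ diverges. □

*Remark 5.* Proposition 4 concerns objective values only. It excludes the behaviour in Theorem 1(d) when $\|z^k\|=O(k^{1/4})$, whereas our example has growth $k^{1/3}$. We do not settle the exponents in between.

## 7 An application to matrix completion

Given a set $\Omega$ of observed positions and values $Z_{pq}$, consider

$$\text{minimize}_{X,Y}\ \ \tfrac12\sum_{(p,q)\in\Omega}\big(\langle X_p,Y_q\rangle-Z_{pq}\big)^2,\tag{16}$$

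where $X_p$ and $Y_q$ are the rows of the two factors. We apply (2) with $F=G=0$ and the Frobenius norm. Problem (3) embeds in (16) through a reduction by symmetry.

**Theorem 2.** *There is an instance of (16), with factors of rank at most $11$ and observed values in $\{-1,0,1\}$, that has the following properties. It has an exact completion of rank at most $11$. For all $\tau,\sigma>0$, there is a starting point from which the fitted observed entries $(\langle X_p^k,Y_q^k\rangle)_{(p,q)\in\Omega}$ do not converge.*

*Proof.* Write (3) in real coordinates as $b_j(x,y)=\langle x,B_jy\rangle$, now with $j=1,\dots,10$. Let $w_j^\circ\in\{-1,0,1\}$ be the real coordinates of $w^\circ$. By inspection, each $6\times5$ matrix $B_j$ has entries in $\{-1,0,1\}$, with at most one nonzero entry in each row and each column.

Each $B_j$ is the upper left block of an $11\times11$ signed permutation matrix $O_j$. To construct it, match the empty rows of $B_j$ with new columns and its empty columns with new rows. Then match the remaining new rows with the remaining new columns.

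Put $S_\pm=\operatorname{diag}(I_6,\pm I_5)$ and $T_\pm=\operatorname{diag}(I_5,\pm I_6)$. List the forty products $S_\pm O_jT_\pm$, with repetitions, as $M_\ell$ for $\ell\in\mathbb Z/40\mathbb Z$. Let $j(\ell)$ be the corresponding index $j$.

Let $\mathcal G$ be the finite group of signed permutation matrices of order $11$. Index both rows and columns by $\mathcal G\times\mathbb Z/40\mathbb Z$. For all $g,i,\ell$, observe the value $w^\circ_{j(\ell)}$ at the position

$$\big((g,i),\ (gM_\ell,\ i+\ell)\big).$$

These positions are distinct.

For $x\in\mathbb R^6$ and $y\in\mathbb R^5$, let $\hat x,\hat y\in\mathbb R^{11}$ be their extensions by zero. Consider the factors

$$X_{(g,i)}=g\hat x,\qquad Y_{(g,i)}=g\hat y.\tag{17}$$

At an observed position with label $\ell$, the fitted entry is $\langle\hat x,M_\ell\hat y\rangle=b_{j(\ell)}(x,y)$. Remark 1 therefore provides an exact completion.

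We claim that ASAP preserves the form (17). The $X$-step separates over the rows. If the new row $(g,i)$ is written as $gp$, then $p$ minimizes

$$\tfrac12\sum_\ell\big(\langle p,M_\ell\hat y\rangle-w^\circ_{j(\ell)}\big)^2+\frac1{2\tau}\|p-\hat x\|^2.$$

This function does not depend on $(g,i)$. It is strictly convex and invariant under $p\mapsto S_-p$. Its minimizer therefore has the form $p=\hat x^+$, where $x^+$ minimizes

$$4H(\cdot,y)+\frac1{2\tau}\|\cdot-x\|^2.$$

In the $Y$-step, column $(g,i)$ meets the rows $(gM_\ell^{-1},i-\ell)$. If it is written as $gq$, its fitted entries are $\langle\hat x^+,M_\ell q\rangle$. The same argument then applies with $T_-$.

Thus ASAP for (16), started at (17), reproduces ASAP for (3) with data $w^\circ$ and step-sizes $(4\tau,4\sigma)$. Theorem 1(b) completes the proof. □

*Remark 6.* The data and starting points in Theorem 2 are symmetric. Unlike Theorem 1, it makes no claim of stability under perturbation.
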